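# CHARACTERIZATIONS OF GRAPH CLASSES WITH CONSTANT-FACTOR A PRIORI TOURS: RANDOM FIXED ORDERS AND BOUNDED TREEWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an order on the vertices of a weighted graph, and serve each set of customers by visiting them in that order. We prove that every weighted graph of treewidth at most $k$ has a random order whose tour through any given set has expected length at most $C(k)$ times the optimum. Equivalently, for every probability distribution of customer sets, one order costs on average at most $C(k)$ times as much as reoptimizing. The best bound we know of in earlier work is $O(\log n)$, even for series-parallel graphs. We also prove that no constant is possible for planar grids. Hence a class of graphs admits such a constant for all edge lengths if and only if it has bounded treewidth.

Herer and Penn [HP95] determined the graphs on which optimal tour lengths are submodular for all edge lengths and all warehouse locations. These are the 1-sums of outerplanar graphs and copies of $K_4$. Their proof shows that the same graphs are characterized by the *fixed order property*: one order of the vertices induces an optimal tour through every subset. The metrics with this property are the Kalmanson metrics [DRW98]. A distributor on such a network never has to replan a route. We ask on which networks replanning saves at most a constant factor on average.

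Let $G=(V,E)$ be a connected graph on $n$ vertices with nonnegative edge lengths and shortest-path distance $d$. For $S\subseteq V$, let $T^*(S)$ be the length of a shortest closed walk through $S$. Given a linear order $\prec$ on $V$, let $T_\prec(S)$ be the length of the closed tour that visits $S$ in this order along shortest paths. A central warehouse can be included in every $S$. By the triangle inequality, $T_\prec(S)$ does not decrease when $S$ grows.

Planning one order for a random set is the *a priori* traveling salesman problem of Jaillet [Ja88]. When the customers appear independently, a constant factor is attainable in every metric [ST08]. For arbitrary distributions, Schalekamp and Shmoys [SS08] obtained the factor $O(\log n)$ from the random tree embeddings of [FRT04], and this is tight on expanders [BCK11]. Tree embeddings give a constant for bounded outerplanarity [CGNRS06] and bounded pathwidth [LS13]. They cannot do so for series-parallel graphs, where they lose $\Omega(\log n)$ [GNRS04].

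In the *universal* problem, one order must be good for all sets at once. There the factor $O(\log n)$ is known for the plane [PB89] and for bounded treewidth [F+24], and no constant is possible for grids [HKL06]. That lower bound chooses the set after seeing the order, so it does not apply to random orders.

We remove the logarithm for random orders on graphs of bounded treewidth, and show that this cannot be done on any other class. Our guarantee holds in expectation; we do not settle the universal problem. The constant $C(k)$ is very large, and we make no claim about running time.

A hierarchical decomposition pays for a straight part of a tour once at every scale, unless its pieces are visited in the direction of travel. We therefore sort the pieces by Lipschitz functions. These functions are chosen without knowing the tour. Along any nearly shortest walk they nevertheless increase in a consistent direction, except at a bounded average number of scales per point. The stopping-time arguments are in the tradition of Jones [Jo90] and David and Semmes [DS93]. The random thresholds follow [KPR93], and the use of seniority is reminiscent of Safra's construction [Sa88].

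We use two published theorems. A class of graphs has bounded treewidth if and only if it excludes some planar graph as a minor [RS86]. The other is the following theorem of Liu [L25], which says that bounded treewidth implies Assouad–Nagata dimension at most one.

**(L)** *For every $k$ there is $A\ge1$ such that, for every weighted graph of treewidth at most $k$ and every $R>0$, the vertices can be partitioned into red sets and blue sets of diameter at most $AR$, with distinct sets of one color at distance greater than $R$.*

## 1. CHARACTERIZATION OF GRAPH CLASSES WITH CONSTANT-FACTOR A PRIORI TOURS

**Theorem 1.** *For a class $\mathcal G$ of finite connected graphs, the following are equivalent.*

**random order:** *There is $C$ such that every $G\in\mathcal G$, with any edge lengths, has a random order satisfying $\mathbb E\,T_\prec(S)\le C\,T^*(S)$ for each $S\subseteq V$.*

**a priori:** *There is $C$ such that for every $G\in\mathcal G$, any edge lengths and any random set $S\subseteq V$, some fixed order satisfies $\mathbb E\,T_\prec(S)\le C\,\mathbb E\,T^*(S)$.*

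**minor:** *Some planar graph is a minor of no member of $\mathcal G$.*

**decomposition:** *The members of $\mathcal G$ have bounded treewidth.*

Lemma 1 gives the lower bound. Lemmas 2–8 construct the random order.

**Lemma 1.** *The random order condition implies the minor condition.*

*Proof.* Suppose that the first condition holds and the second fails. Giving tiny lengths to contracted edges and huge lengths to deleted edges, we obtain random orders with a common ratio on all square grids.

Place a fine grid on $[-2,3]^2$. Order the points of this square by their nearest grid vertices, breaking ties lexicographically. In the Euclidean metric, for some constant $C$, we get $\mathbb E\,T_\prec(S)\le C\,T^*(S)+o(1)$ as the mesh tends to zero, uniformly over sets of bounded size. All sizes and inverse scales below are bounded in terms of $C$, so we ignore the $o(1)$.

Call a collinear triple *monotone* if its middle point is also in the middle of the order.

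**Claim 1.1.** For large $q$ there is a finite set $F\subset\mathbb R^2$, containing a regular $q$-gon inscribed in the unit circle, with the following property. If an order on $F$ makes all collinear triples monotone, then the induced tour of the $q$-gon has at least $q/10$ steps of length at least $1$.

*Proof.* Let $p,p',b,a$ be polygon vertices in cyclic order, with $p,p'$ adjacent and $a,b$ not adjacent. The ray from $a$ through $p$ and the ray from $b$ through $p'$ meet at a point $z$ beyond $p$ and $p'$. Put all these points $z$ into $F$.

If $a$ and $b$ both lay between $p$ and $p'$ in the order, say with $p\prec p'$, monotonicity would give $z\prec p\prec p'\prec z$. So at most two polygon vertices lie between $p$ and $p'$, and the ranks of adjacent vertices differ by at most $3$.

Each of the two polygon paths from the first vertex to the last therefore meets every three consecutive ranks. A vertex with rank in $[q/3,2q/3]$ is at least $q/10$ sides away from the first and last vertices. Two such vertices on different paths are at distance at least $1$. Hence every three consecutive ranks in this range contain a long step. $\square$

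Let $\Omega=[0,1]^2$, and let $1/r\ge2$ be an integer. Divide $\Omega$ into $r^{-2}$ squares of side $r$. Divide it also into $r^{-2}$ *bands*, which are intervals of the order of area $r^2$. A *sheet* is an intersection of a square and a band with area at least $\delta r^2$.

**Claim 1.2.** There is $\delta>0$, depending only on $C$, for which the following holds. Given $F$, $r$ and $\varepsilon>0$, there is $\rho\le r$, bounded below in terms of these data, such that for uniform $x\in\Omega$, with probability at least $\delta^2/16$, one sheet fills at least a fraction $\delta/8$ of every disc $B(x+\rho f,\varepsilon\rho)$, $f\in F$.

*Proof.* Take $r^{-2}$ independent uniform points of $\Omega$. Their optimal tour has length $O(1/r)$, and each band receives at least two of them with probability at least $1/4$. So the expected distance between two uniform points of a uniform band is at most $C_1r$, where $C_1$ depends only on $C$.

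With probability at least $1/2$, half of the band then lies in a disc of radius $4C_1r$. In that case the band contains a sheet, if $\delta$ is small enough. A square contains at most $1/\delta$ sheets, so the expected fraction of squares containing a sheet is at least $\delta/2$. Choose one sheet in each such square, and let $Y$ be their union.

Let $Y_j$ be the density of $Y$ in the grid squares of side $r\lambda^{-j}$, where $\lambda$ is a large integer. This is a martingale in $[0,1]$. Given $j_0$, some $j<j_0$ therefore has $\mathbb E\|Y_{j+1}-Y_j\|_2^2\le1/j_0$.

The squares with $Y_j\ge\delta/2$ have expected total area at least $\delta^2/4$. Those among them with a subsquare on which $Y_{j+1}<\delta/4$ have expected area at most $16\lambda^2/(\delta^2j_0)$. This is at most $\delta^2/8$ for large $j_0$. Put $\rho=r\lambda^{-j-1/2}$. For large $\lambda$, half of the points $x$ in each remaining square have all their discs inside that square, and each disc is at least half covered by whole subsquares. $\square$

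For a collinear triple of $F$, choose $x\in\Omega$ uniformly and sample one uniform point from each of its three discs. Call the sample *reversed* if its points lie in one sheet and the point from the middle disc is not in the middle of the order.

**Claim 1.3.** There are $q$ and $\beta>0$, depending only on $C$, such that for all small $\varepsilon$ and all small $r$, some triple of $F$ is reversed with probability at least $\beta$.

*Proof.* Take $q>10^4C/\delta^2$ large enough for Claim 1.1. Sample $D$ points from each disc, where $|F|(1-\delta/8)^D\le1/2$. With probability at least $\delta^2/32$, one sheet contains a sample from every disc.

Let $S$ consist of the samples from the discs of the $q$-gon. For small $\varepsilon$ we have $T^*(S)\le7\rho$. Suppose that the probability of finding three samples that form a reversed triple is at most $\delta^2/64$. Then Claim 1.1 gives $\mathbb E\,T_\prec(S)\ge(\delta^2/64)(q\rho/20)>7C\rho$, which is impossible. So $\beta=\delta^2/(64|F|^3D^3)$ works. $\square$

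Put $h=\lceil1/\varepsilon\rceil$. By the pigeonhole principle there are rapidly decreasing scales $r_1,\dots,r_h$, with associated $\rho_1,\dots,\rho_h$, for which Claim 1.3 gives the same triple. Take the square of side $2$ that is concentric with $\Omega$ and has a side parallel to this triple. Choose a uniformly random segment across it in that direction.

For each $j$, place copies of the triple, scaled by $\rho_j$, along the segment. Use spacing $(\operatorname{diam}F+3)\rho_j$ and a uniform random shift. Replace each point by a uniform point within distance $\varepsilon\rho_j$ of it. The union $S$ of these sets has $T^*(S)=O(1+h\varepsilon)=O(1)$. The expected number of reversed triples at scale $j$ is at least $c_1/\rho_j$, where $c_1>0$ does not depend on $\varepsilon$.

Insert the scales one at a time, and measure the length of the ordered tour after projection to the segment. An earlier point lies within the order range of at most one band of scale $j$. That band contains $O(r_j/(\delta\rho_j))$ of the reversed triples. If $r_j$ is small enough, we may discard all these triples and keep at least $c_1/(2\rho_j)$ in expectation.

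Each remaining triple is inserted between two consecutive earlier points. It makes the projection of the inserted path cover some interval of length at least $c_2\rho_j$ twice, where $c_2>0$ depends only on $F$. These intervals are disjoint. Thus every scale after the first adds at least $c_1c_2/2$ to the expected projected length. For small $\varepsilon$ this contradicts $\mathbb E\,T_\prec(S)=O(C)$. $\square$

We turn to the upper bound. Fix $k\ge2$ and a graph $G$ of treewidth at most $k$. From now on $O(\cdot)$ hides constants depending only on $k$, and the notation of Lemma 1 is discarded. Contract the edges of length zero, scale the other lengths to be at least $1$, round them up, and subdivide. At the loss of a factor $2$, *all edges have length one*.

Fix an elimination tree of width at most $k$. This is a rooted tree on $V$ with two properties. Every edge of $G$ joins a vertex to one of its ancestors. Also, if $D(v)$ denotes $v$ together with its descendants, the set $\partial v$ of neighbors of $D(v)$ outside $D(v)$ has at most $k$ elements. Every connected vertex set has a *top*, a member $v$ such that the set lies in $D(v)$.

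A walk is a map $\alpha:\{0,\dots,\ell\}\to V$ whose consecutive values are adjacent. For an interval $H=[a,b]$ with integer ends and a function $\phi$ on $V$, define the length, *excess* and *slope* by
$$|H|=b-a,\qquad e(H)=|H|-d(\alpha(a),\alpha(b)),\qquad \phi[H]=\frac{\phi(\alpha(b))-\phi(\alpha(a))}{|H|}.$$
Excess is nonnegative and superadditive.

**Lemma 2.** *For every interval $I$ there is a set of at most $k+1$ vertices that meets every ball $B$ such that $B$ meets $\alpha(I)$ and the top $v$ of $B$ satisfies $\alpha(I)\subseteq D(v)$.*

*Proof.* Let $w$ be the top of $\alpha(I)$. Such a ball is connected, meets $D(w)$, and contains $w$ or an ancestor of $w$. So it meets $\{w\}\cup\partial w$. $\square$

The next lemma controls many distance functions by a single measure.

**Lemma 3.** *For every interval $I$ there is a measure $\nu$ on its unit steps, with $\nu(I)\le2(k+1)e(I)$, that has the following property. Suppose that $u,s\in I$, that $\alpha(u)\notin D(v)$, and that $\alpha$ maps all other parameters from $u$ to $s$ into $D(v)$. Then $\phi=d(\alpha(u),\cdot)$ satisfies $1-|\phi[H]|\le\nu(H)/|H|$ for every interval $H$ between $u$ and $s$.*

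*Proof.* We construct a measure of mass at most $(k+1)e(I)$ for the case $u<s$. The other case is symmetric, and the two measures are added.

Split $I$ recursively down to unit steps. An interval $W$ is split at an interior parameter that is mapped to the top $w$ of the image of its interior. Call the resulting intervals *nodes*, and call $\{w\}\cup\partial w$ the *bag* of $W$. If $W$ has children $W',W''$, its *budget* is $e(W)-e(W')-e(W'')\ge0$. The budgets of the nodes contained in $W$ add up to $e(W)$.

For a vertex $x$ and a step $a=[a,a+1]$, put
$$\Delta_x(a)=1-d(x,\alpha(a+1))+d(x,\alpha(a))\ge0.$$
Summing over an interval gives $\Delta_x(W)\ge e(W)$.

For each $x$ separately, perform the following allocation from the bottom up. Every node gives its budget to its steps from right to left, never raising the total received by step $a$ above $\Delta_x(a)$. Since $\Delta_x(W)\ge e(W)$, every budget is spent. Let $R_x(a,W)$ be the total received by $a$ once $W$ has been processed.

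Fix $a$ and a node $W=[p,q]$ containing it. Let $\lambda(W)$ be the total excess of the maximal subnodes of $W$ to the left of $a$. Let $y(W)$ be the amount given to $a$, and to steps on its left, by the subnodes of $W$ that contain $a$, including $W$. The steps to the right of $a$ have received $e(W)-\lambda(W)-y(W)$. Therefore
$$y(W)\ge\Theta_x(W):=e(W)-\lambda(W)-\Delta_x([a+1,q]),$$
with equality if $W$ itself contributes to $y(W)$. It follows that
$$R_x(a,W)=\min\Bigl(\Delta_x(a),\ \max_{a\subseteq W'\subseteq W}\Theta_x(W')\Bigr),$$
where the maximum is over nodes and $\Theta_x(a)=0$.

If $x'$ lies on a shortest path from $x$ to $\alpha(a+1)$, the triangle inequality gives $\Delta_{x'}(a)\ge\Delta_x(a)$ and $\Delta_{x'}([a+1,q])\le\Delta_x([a+1,q])$. Hence
$$R_x(a,W)\le R_{x'}(a,W).\tag{1}$$

Define $\nu(a)$ as the sum, over all nodes $W$ and all $x$ in the bag of $W$, of the amount that $W$ gives to $a$ in the allocation for $x$. Its total mass is at most $(k+1)e(I)$.

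Now take $u<s$ and $v$ as in the statement. Let $u'$ be the first parameter after $s$ that is mapped outside $D(v)$, or the right end of $I$ if there is none. Then $W_0=[u,u']$ is a node. Indeed, a larger node containing it has an interior parameter mapped outside $D(v)$, so it is not split in $(u,u')$.

Fix a step $a$ of $W_0$, and let $W_0\supset W_1\supset\dots\supset W_t=a$ be the nodes down to it. Fix a shortest path from $\alpha(u)$ to $\alpha(a+1)$. For $i<t$, let $x_i$ be the last vertex of this path that is not a proper descendant of the splitting vertex of $W_i$. Then $x_i$ is in the bag of $W_i$, and the $x_i$ occur in order along the path.

Since $\Delta_{\alpha(u)}(W_0)=e(W_0)$, the allocation for $\alpha(u)$ fills every step of $W_0$. So
$$\Delta_{\alpha(u)}(a)=R_{\alpha(u)}(a,W_0)\le R_{x_0}(a,W_0).$$
By (1), $R_{x_i}(a,W_i)$ is at most the amount that $W_i$ gives to $a$ in the allocation for $x_i$, plus $R_{x_{i+1}}(a,W_{i+1})$. The last term is zero when $i+1=t$. Thus $\Delta_{\alpha(u)}(a)\le\nu(a)$, and we sum over the steps of $H$. $\square$

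**Lemma 4.** *Given $m$ and $N$, there are $t_0>0$ and a rule that assigns a number $t\in[t_0,1/32]$ to each sequence $P_1,P_2,\dots$ of at most $N$ nonzero real polynomials of the form $\sum_{i=1}^m\sigma_it^i$, so that for every $l$:*

(a) *$|P_l(t)|$ is at least half the absolute value of each of its terms;*

(b) *the sign of $P_l(t)$ depends only on $P_1,\dots,P_l$.*

*Proof.* We use $t=(32m^2)^{-a}$ with $a$ a positive integer. For two nonzero terms of a polynomial, the ratio of absolute values is monotone in $a$, and it lies in $(1/2m,2m)$ for at most one $a$. So deleting at most $m^2$ integers leaves intervals on each of which one fixed term is at least $2m$ times every other term in absolute value.

Start with the first $(2m^2+2)^{N+1}$ positive integers. For $P_1,P_2,\dots$ in turn, make these deletions and keep the first longest remaining subinterval. The final interval is nonempty, and we take its least element. $\square$

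We now fix the constants. Put $M=2k+1$, $m=2kM$, $N=4km7^m$ and $L=40(k+1)$. Take $t_0$ from Lemma 4, and put $c=t_0^m/8$ and $\varepsilon=c/4$. Then choose, in this order, a large $\Lambda$, the number $\delta=\Lambda^{-M}/2$, a large integer $K$, and a small $\eta>0$. Each is chosen in terms of $A$ and the earlier constants. Put
$$r_j=K^j,\qquad \rho_j=r_j/(10A),$$
and choose $J$ with $r_{J-5}\ge100|V|$. All walks $\alpha$ below have length at most $2|V|$.

**Definition (cells and exits).** The *cells* of level $0$ are the single vertices. Every cell $Q$ has a chosen center $x_Q\in Q$. For $1\le j\le J$, apply (L) with $R=r_j/(2A)$. Merge the cells of level $j-1$ whose centers lie in a common set, and call the results the cells of level $j$. They have diameter at most $r_j$, and every ball of radius $2\rho_j$ meets at most two of them.

For a cell $Q$ of level $j$, let $v_Q$ be the top of $B(x_Q,3r_j)$, and put $Z(Q)=\partial v_Q$. Note that $D(v_Q)\subseteq D(v_P)$ if $P$ is the parent of $Q$.

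Given a walk, let $Q_j(s)$ be the level-$j$ cell containing $\alpha(s)$. A level-$j$ *exit* of $s$ is the nearest parameter $u$, on a given side of $s$, with $\alpha(u)\notin D(v_{Q_j(s)})$. If it exists, then $\alpha(u)\in Z(Q_j(s))$ and $d(\alpha(u),\alpha(s))>2r_j$. On each side, the exits of lower levels are no farther from $s$.

For a cell $Q$ with parent $P$, a vertex $z\in Z(P)$ and a 1-Lipschitz function $\phi$, put
$$q(\phi,z,Q)=\frac{\phi(z)-\phi(x_Q)}{d(z,x_Q)}.$$
Let $u$ be a level-$j$ exit of $s$, and let $H$ be the interval between them. Since $\alpha(s)$ is within $r_{j-1}$ of the center of $Q_{j-1}(s)$,
$$\bigl|\,q(\phi,\alpha(u),Q_{j-1}(s))-\operatorname{sign}(u-s)\,\phi[H]\,\bigr|\le\frac1K+\frac{e(H)}{|H|}.\tag{2}$$

**Definition (stacks).** The *potentials born at* $Q$ are the functions $d(z,\cdot)$ with $z\in Z(Q)$. Together they form the *layer* of $Q$. Potentials born at different cells count as different. Every cell has a stack of layers, numbered from $1$, and *carries* the potentials in it. The stack of a level-$J$ cell consists of its own layer.

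Let $Q$ have parent $P$, whose stack has height $h$. For $z\in Z(P)$, the *grade* of $\phi$ is the least integer $g\ge0$ with $1-|q(\phi,z,Q)|\le\delta\Lambda^g$. Let $b(z)$ be the minimum of layer number plus grade over the potentials carried by $P$. Let $i^*$ be the least positive integer such that no $b(z)$ equals $i^*$ or $i^*+1$. With $i=\min(i^*,h+1)$, the stack of $Q$ consists of layers $1,\dots,i-1$ of $P$, followed by the layer of $Q$.

Since $i^*\le2k+1$, every stack has at most $M$ layers.

**Definition (blocks).** For a walk $\alpha$ of length $\ell$, let $j_\alpha$ be the least $j\ge0$ with $Lr_j>\ell$. The *blocks* of level $j\le j_\alpha$ are the intervals $[aLr_j,(a+1)Lr_j)$, with $a$ an integer, that meet $[0,\ell]$. Slopes and excesses of blocks refer to their closures.

A block of level $j$ is *fit* if its extension by $Lr_{j+1}$ on both sides lies in $[0,\ell]$ and has excess at most $\eta r_j$. Let $X(\alpha)$ be the total length of the unfit blocks. The single block of level $j_\alpha$ is unfit, so $X(\alpha)>\ell$.

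**Lemma 5.** *There is a family of blocks, called anchors, that includes the largest block, has total length $O(X(\alpha))$, and has the following property. Let $I$ be a block of level $j$ that is not an anchor, and let $I_0$, of level $j_0$, be the smallest anchor containing it. Then $I_0\subseteq[0,\ell]$. Moreover, for some $s\in I$, a potential $\phi$ carried by both $Q_j(s)$ and $Q_{j_0}(s)$ has $|\phi[H]|\ge3/4$ on an interval $H$ of length $r_j$ with endpoint $s$.*

*Proof.* First consider one fit block $I$ of level $j\ge1$. Let $\mathcal V$ be the set of potentials carried by the level-$j$ cells meeting $\alpha(I)$. Then $|\mathcal V|\le11ALm$, a bound independent of $\Lambda$ and $K$. Take $\nu$ from Lemma 3. For $\phi\in\mathcal V$ and $\chi=\pm1$, the formula $\mu(H)=|H|(1-\chi\phi[H])$ defines a nonnegative measure.

Call an interval $H\subseteq I$ a *witness* if either

1. $\nu(H)>\delta|H|/4$, or
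2. for some $\phi$, $\chi$ and $0\le g<M$, we have $\mu(H)>\delta\Lambda^{g+1}|H|/2$, and $H$ lies in an interval $H'\subseteq I$ with $\mu(H')\le2\delta\Lambda^g|H'|$.

Disjoint witnesses of the first kind have total length at most $8(k+1)\eta r_j/\delta$. For fixed $\phi,\chi,g$, the union of the intervals $H'$ has a subcover with overlap at most two, so its $\mu$-measure is at most $4\delta\Lambda^g|I|$. Disjoint witnesses for this triple therefore have total length at most $8|I|/\Lambda$.

Call a block inside $I$ *lost* in two cases. In the first, it has some level $l$ and contains an endpoint of a witness of length at least $r_l$. Such a block lies in the $(2L+1)$-fold dilation of the witness. By the Vitali covering lemma, these blocks cover at most $|I|/4$ when $\Lambda$ is large and $\eta$ is small.

In the second case, the block has level $j-1$ and contains a parameter with no level-$j$ exit in $I$. By Lemma 2, such parameters are mapped into $k+1$ balls of radius $4r_j$. Since $I$ is fit, these blocks cover at most $10(k+1)r_j=|I|/4$. So the lost blocks cover at most half of $I$.

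**Claim 5.1.** Let $s\in I$ and $l<j$, and suppose that the level-$l$ block containing $s$ lies in no lost block. Then there are potentials $\phi_j,\phi_{j-1},\dots,\phi_l$, chosen by a rule independent of $l$, such that $Q_a(s)$ carries $\phi_a$ and the sequence changes fewer than $M$ times. Furthermore, $|\phi_l[H]|\ge3/4$ on an interval $H$ of length $r_l$ with endpoint $s$.

*Proof.* Fix a side on which $s$ has a level-$j$ exit in $I$. Let $u_a$ be the level-$a$ exit on this side, and let $H_a$ be the interval between $u_a$ and $s$. These intervals are nested. No interval of length at least $r_l$ with endpoint $s$ is a witness. In particular, Lemma 3 gives $e(H_a)\le\nu(H_a)\le\delta|H_a|/4$, so the error in (2) is at most $\delta/2$.

With $\phi_a$ we keep its layer number $p$ and an integer $g\ge0$. We maintain three conditions:

- $p+g\le M$;
- the layers of $Q_a(s)$ numbered below $p$ are those of $Q_j(s)$;
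- $1-|\phi_a[H]|\le\delta\Lambda^{g+1}/2$ for all $H\subseteq H_a$ with endpoint $s$ and $|H|\ge r_l$.

Start with $\phi_j=d(\alpha(u_j),\cdot)$, born at $Q_j(s)$, and $g=0$. The third condition holds by Lemma 3.

Consider the passage from level $a$ to level $a-1$. Let $i$ be the index used to form the new stack, and put $b=b(\alpha(u_a))$. By (2), $b\le p+g+1$. If $i>p$, keep $\phi_a$. Otherwise $i=i^*$, so $b<i$ or $b\ge i+2$.

If $b<i$, switch to a potential attaining $b$, with its layer number $p'$ and grade $g'$. It survives in the new stack, and it belongs to $\mathcal V$ because $p'<p$. By (2), $H_a$ can serve as $H'$ in the definition of a witness with exponent $g'$. This gives the third condition. Also $p'+g'=b<p+g$.

If $b\ge i+2$, switch to $d(\alpha(u_{a-1}),\cdot)$, born at $Q_{a-1}(s)$, with $p'=i$ and $g'=0$. Lemma 3 gives the third condition, and $p'+g'\le b-2<p+g$.

Every switch lowers $p+g$ and does not raise $p$. This preserves the first two conditions and bounds the number of switches. Finally, $\delta\Lambda^{g+1}/2\le1/4$. $\square$

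Define the *renewal blocks* of $I$ recursively, starting with $I$. Given a renewal block of level $j_0$, consider its subblocks that lie in no lost block and have $\phi_l\ne\phi_{j_0}$ at every parameter, where $l$ is the level of the subblock. The maximal ones are again renewal blocks. By the claim, renewal blocks are nested at most $M$ deep, so their total length is at most $M|I|$.

Now define *starting blocks*, beginning with the largest block. The children of an unfit starting block are starting blocks. So are the maximal lost blocks of a fit starting block of positive level. The total length $\Sigma$ of the starting blocks satisfies $\Sigma\le2X(\alpha)+\Sigma/2$.

Let the anchors be the starting blocks together with their renewal blocks. If $I$ is not an anchor, the smallest starting block containing it is fit, and $I$ lies in none of its lost blocks. The smallest anchor $I_0$ containing $I$ is one of its renewal blocks. Since $I$ lies in no smaller renewal block, some $s\in I$ has the same potential at the levels of $I$ and $I_0$. Claim 5.1 completes the proof. $\square$

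Lemma 5 supplies a steep potential near every point of a walk. We next combine all nearby potentials into one function in a way that avoids cancellation.

**Definition (the functions $\psi_{y,i}$).** Order all potentials by decreasing level of birth, breaking ties once and for all. Let $\Phi_j(y)$ be the list, in this order, of the potentials carried by level-$j$ cells meeting $B(y,\rho_j)$. Its length is at most $m$.

Let $Q$ be a cell of level $j-1$ with parent $P$, and write $\Phi_j(x_Q)=(\phi_1,\phi_2,\dots)$. The cell $Q$ *registers* the polynomial $\sum_{i\le p}\sigma_it^i$, where $p$ is at most the length of this list, if

- every $\sigma_i$ is an integer multiple of $\varepsilon$, and $\max_i|\sigma_i|\ge1/2$;
- for some $z\in Z(P)$ and $\chi=\pm1$, we have $|\sigma_i-\chi\,q(\phi_i,z,Q)|\le3\varepsilon$ for all $i\le p$.

A cell registers at most $2km7^m$ polynomials. It is essential that this bound does not depend on $\varepsilon$.

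For each polynomial it registers, $Q$ carries an *entry*. This is the entry of $P$ if $P$ registers the same polynomial, and otherwise a new entry born at $Q$. Order the entries as we did the potentials. Let $\Pi_j(y)$ be the list of entries carried by level-$j$ cells meeting $B(y,\rho_j)$. Its length is at most $N$.

For $5\le j\le J$, write $\Phi_j(y)=(\phi_1,\phi_2,\dots)$, and let $t$ be the number that Lemma 4 assigns to $\Pi_{j-1}(y)$. Define the 1-Lipschitz function
$$\psi_{y,j-5}=\sum_it^i\phi_i .$$
These functions do not depend on any walk.

**Lemma 6.** *For every walk $\alpha$ there is a set of $O(X(\alpha))$ pairs $(s,i)$, with $0\le s\le\ell$ and $0\le i\le j_\alpha$, called breaks. It includes all pairs with $i\ge j_\alpha-5$ and has the following property. If none of $(s,i),\dots,(s,i')$ is a break, then there is a sign $\chi$ such that*
$$\chi\,\psi_{y,l}[H]\ge c$$
*whenever $i\le l\le i'$, $\ d(y,\alpha(s))\le r_{l+3}$, $\ H\subseteq[s-r_{i+3},s+r_{i+3}]$ and $|H|\ge r_i$.*

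*Proof.* We start with a fact about both kinds of lists.

**Claim 6.1.** Fix a vertex $x$ and a level $j_0$. Call a potential or entry *old* if it was born at level $j_0$ or higher. After $O(1)$ exceptional levels are removed, on each remaining interval of levels $j\le j_0$ the old part of $\Phi_j(y)$ is the same for all $j$ and all $y\in B(x,\rho_j/2)$. The same holds for $\Pi_j(y)$.

*Proof.* The union $Y_j$ of the level-$j$ cells carrying an old object shrinks as $j$ decreases. So only the $O(1)$ objects with $d(x,Y_{j_0})\le2\rho_{j_0}$ can occur. For each of them, remove the highest level $j\le j_0$ with $d(x,Y_j)>\rho_j/2$, if there is one. Above this level the object is in all the lists in question, and below it the object is in none. $\square$

*Mark* all anchors and all unfit blocks. For an anchor $I_0\subseteq[0,\ell]$ of level $j_0$, consider the $O(1)$ potentials carried by level-$j_0$ cells within distance $2\rho_{j_0}$ of $\alpha(I_0)$. For each such $\phi$, mark its *stopping blocks*. These are $I_0$ and, recursively, the maximal subblocks of a stopping block on which the slope of $\phi$ differs from its slope on that stopping block by more than $\varepsilon/2$.

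The slopes on nested blocks form a martingale in $[-1,1]$. By orthogonality of its increments, the stopping blocks of $\phi$ have total length at most $(1+4/\varepsilon^2)|I_0|$. Hence all marked blocks together have length $O(X(\alpha))$.

Call $(s,j)$ *disturbed* if $j\le6$, or if $s$ is within $r_{j+3}$ of an endpoint of a marked block of level at least $j-6$. Summing a geometric series for each marked block shows that there are $O(X(\alpha))$ disturbed pairs. All pairs $(s,j_\alpha)$ are disturbed. A *run* of $s$ is a maximal interval of undisturbed levels. There are $O(X(\alpha))$ runs in total.

Fix a run, and let $j^+$ be the disturbed level just above it. For $j$ in the run, the blocks of levels $j-6,\dots,j+1$ containing $s$ are unmarked. In particular they are fit, so for an interval $H$ with endpoint $s$,
$$e(H)\le\eta|H|\qquad\text{if } r_j\le|H|\le r_{j^+}.\tag{3}$$
All these blocks lie in the same smallest anchor $I_0$, whose level $j_0$ exceeds $j^+$.

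For a potential $\phi$ considered for $I_0$, let $\tau(\phi)$ be its slope on the smallest of its stopping blocks that contains them. For $j$ in the run, no stopping block of level at least $j-6$ has an endpoint within $r_{j+3}$ of $s$. So on every level-$(j-6)$ block within $r_{j+2}$ of $s$, the slope of $\phi$ is within $\varepsilon/2$ of $\tau(\phi)$. Cutting $H$ into such blocks and two short remainders gives
$$|\phi[H]-\tau(\phi)|\le\varepsilon\qquad\text{if }H\subseteq[s-r_{j+2},s+r_{j+2}]\text{ and }|H|\ge r_{j-5}.\tag{4}$$

Call a pair $(s,j)$ in the run *late* if $s$ has no level-$j$ exit within distance $r_{j^+}$. We count the late pairs of all runs. For each level $j^+>6$, cover its disturbed parameters by intervals of length at most $r_{j^+}$. This can be done so that the sum of $r_{j^+}$ over all the intervals and levels is $O(X(\alpha))$.

Fix one such interval and a level $j<j^+$. By Lemma 2, its parameters that are late at level $j$, in a run ending just below $j^+$, are mapped into $k+1$ balls of radius $4r_j$. By (3) there are $O(r_j)$ of them. Summing over $j<j^+$ gives $O(r_{j^+})$. So there are $O(X(\alpha))$ late pairs.

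Return to the fixed run. Remove its late levels, which form an upper segment. Remove also the exceptional levels of Claim 6.1 for $\alpha(s)$, $j_0$ and the lists $\Phi$. This leaves $O(1)$ intervals $[j_1,j_2]$. On each of them the old part is a fixed initial segment $(\phi_1,\dots,\phi_p)$ of the lists.

Let $\sigma_i$ be a multiple of $\varepsilon$ nearest to $\tau(\phi_i)$, and put $P(t)=\sum_{i\le p}\sigma_it^i$. For $j\in[j_1,j_2]$, apply Lemma 5 to the level-$(j-1)$ block containing $s$. That block has length at most $\rho_j$, so the potential it supplies is one of $\phi_1,\dots,\phi_p$. By (4), $\max_i|\sigma_i|\ge1/2$.

Since $(s,j)$ is not late, (2), (3) and (4) show that $Q_{j-1}(s)$ registers $P$. Thus the cells $Q_{j-1}(s)$ with $j_1\le j\le j_2$ all carry one entry for $P$, born at level $j_2-1$ or higher.

Apply Claim 6.1 to the lists $\Pi$, with $j_2-1$ in place of $j_0$. Remove the levels $j$ for which $j-1$ is exceptional. On each interval of levels that remains, the part of $\Pi_{j-1}(y)$ up to this entry is the same for all $j$ and all $y\in B(\alpha(s),r_{j-2})$. By Lemma 4, the corresponding values $P(t)$ have a common sign $\chi$, and $|P(t)|\ge t^p/4$. If $H$ satisfies the hypothesis of (4) at some level of the run, then
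$$\chi\,\psi_{y,j-5}[H]\ \ge\ \frac{t^p}4-\frac{3\varepsilon}2\sum_{i\le p}t^i-\sum_{i>p}t^i\ \ge\ \frac{t^p}8\ \ge\ c .$$

Declare $(s,i)$ a break if $i\ge j_\alpha-5$, or if level $i+5$ is disturbed or was removed for $s$. Apart from late levels, each run lost $O(1)$ levels. So there are $O(X(\alpha))$ breaks. $\square$

The next lemma covers an arbitrary tour, at every scale, by walks to which Lemma 6 applies cheaply.

**Lemma 7.** *Let $S$ be the vertex set of a walk $\gamma$ of length $W\ge1$. There is a family of walks $\alpha$, called strands, with $\sum X(\alpha)=O(W)$. Each strand has, for each $i\le j_\alpha$, a family of nonoverlapping active intervals of level $i$, with lengths in $[r_i/2,2r_i]$. In total, $O(W)$ pairs $(s,i)$ on the strands are designated as blocked. Whenever $r_{i+1}<\operatorname{diam}S$, the following hold.*

(a) *Every $x\in S$ is within $10r_i$ of every point of $\alpha(H)$, for some strand $\alpha$ and some active interval $H$ of level $i$.*

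(b) *Let $s,s'$ lie in active level-$i$ intervals of strands $\alpha,\alpha'$, with neither $(s,i)$ nor $(s',i)$ blocked. If $r_{i+1}/2\le d(\alpha(s),\alpha'(s'))\le2r_{i+2}$, then $\alpha=\alpha'$ and $|s-s'|\le4r_{i+2}$. Moreover, $\alpha(s'')\in S$ for some $s''$ within $2r_i$ of $(s+s')/2$.*

*Proof.* Start at the largest level $j$ for which $\gamma$ reaches distance $r_j$ from its first vertex. Cut $\gamma$ each time it reaches distance $r_j$ from the previous cut. If the ends of the last piece are closer than $r_j/2$, join it to the preceding piece. Call the pieces the *arcs* of level $j$. Subdivide each arc in the same way at level $j-1$, and continue down to single edges.

An arc $U$ of level $j$ stays within $2r_j$ of its first vertex. The distance $\operatorname{ch}(U)$ between its ends, its *chord*, lies in $[r_j/2,3r_j/2]$. Its *gain* is the sum of the chords of its children minus $\operatorname{ch}(U)$, and is zero at level $0$. Its *relative gain* is its gain divided by $r_j$. The gains are nonnegative and add up to at most $W$.

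Put $\xi=\eta/(10K^2)$. Two consecutive arcs of level $j$ are *bent* if the sum of their chords exceeds the distance between their outer ends by more than $\xi r_j$.

We select *active* arcs level by level and group them into *generations*. At level $j$ we do three things.

1. Activate the children of the continuing arcs of level $j+1$, each in its parent's generation.
2. While some level-$j$ arc is at distance greater than $r_j$ from all active level-$j$ arcs, activate it as the *root* of a new generation.
3. Call an active arc a *leaf* if $j=0$, or if the relative gains from its root down to it, inclusive, add up to more than $\xi$, or if it is bent with an active neighbor in its generation. Call the other active arcs *continuing*.

The strand of a generation is obtained from its root by replacing every leaf by a shortest path. The active intervals are the parts of the strand that correspond to active arcs. The interval of an arc $U$ has length between $\operatorname{ch}(U)$ and $\exp(2\xi)\operatorname{ch}(U)$. In particular, $j_\alpha$ is the level of the root. If $H$ is the interval of one continuing arc of level $j$, or of two consecutive ones, then
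$$e(H)\le10\xi r_j.\tag{5}$$

**Claim 7.1.** The chords of the roots add up to $O(W)$.

*Proof.* We first bound the chords of the leaves of positive level. For those stopped by relative gain, multiply the stopping inequality by the chord and sum. The leaves below an active arc of level $j$ have total chord at most $2r_j$. So these leaves have total chord at most $2W/\xi$.

Next consider a cut point $y$ at which two leaves are bent. Let $U$ be the smallest arc with $y$ in its interior. It is continuing, so it has at most $4K$ children. Let $\kappa(y)$ be the gain of $U$ plus the gains of all arcs with endpoint $y$. Then $\sum_y\kappa(y)\le(4K+2)W$.

Subdivide $U$ along the arcs with endpoint $y$ down to level $j$, and then bypass $y$. The triangle inequality shows that a bend at level $j$ forces $\xi r_j<\kappa(y)$. So the leaves bent at $y$ have total chord $O(\kappa(y))$.

The maximal roots have total chord at most $W$. Every other root is maximal among the roots strictly inside some leaf $U$ of positive level. The chords of the maximal roots inside $U$ add up to at most $\operatorname{ch}(U)$ plus the gains of the arcs in $U$ that strictly contain one of them. No gain is used for two different leaves. $\square$

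Consider a block of level $j\le j_\alpha-2$ on a strand. Suppose that its extension contains no end of the strand and no endpoint of a leaf of level at least $j+2$. The extension is shorter than $r_{j+2}/2$. So it lies in one leaf, or in at most two consecutive continuing arcs of level $j+2$, and by (5) the block is fit. Summing over the ends and the leaves gives $X(\alpha)=O(\ell)$. By Claim 7.1, $\sum X(\alpha)=O(W)$.

Let $(s,i)$ be blocked if $i\ge j_\alpha-2$, or if $s$ is within $r_{i+3}$ of an endpoint of a leaf of level greater than $i$. There are $O(W)$ such pairs. Property (a) holds because every arc of level $i$ is within $r_i$ of an active one.

For (b), suppose first that the generations differ. Let the root chosen later have level $j$. At that moment it was farther than $r_j$ from the active arcs of the other generation. Hence $r_j<2r_{i+2}+4r_i$. So $j\le i+2$, and one of the pairs is blocked.

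Thus $\alpha=\alpha'$. The level-$i$ arcs of $s$ and $s'$ are neither equal nor consecutive. Let $j$ be the highest level at which this is true of their ancestors. Then $|s-s'|\ge r_j/2$, and (5) at level $j+1$ gives
$$|s-s'|\le2d(\alpha(s),\alpha(s'))\le4r_{i+2}.$$
As $(s,i)$ is not blocked, all leaves between $s$ and $s'$ have level at most $i$. Take $s''$ to be a leaf endpoint nearest to the midpoint. $\square$

**Lemma 8.** *The decomposition condition implies the random order condition.*

*Proof.* We refine an ordered partition of $V$ in stages $l=J-5,\dots,0$, starting with the single class $V$. At stage $l$, apply (L) with $R=R_l=r_{l+1}/(200A)$. Let $\omega(x)$ be the minimum of $R$ and the distance from $x$ to the red sets. Put $h=h_l=cR_l/32$.

For each current class, choose a member $y$, put $\psi=\psi_{y,l}$, and draw independent uniform $\theta_1,\theta_2\in[0,1)$. Give each $x$ in the class the two keys
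$$\Bigl\lfloor\frac{\psi(x)}h+\theta_1\Bigr\rfloor,\qquad\Bigl\lfloor\frac{\psi(x)+c\,\omega(x)/4}h+\theta_2\Bigr\rfloor .$$
On a group of vertices with equal keys, $\omega$ varies by less than $R/4$. If the group contains a red vertex, each member is within $R/4$ of a unique red set, which becomes its third key. Otherwise the third key is the blue set containing the member. Members of one group with different third keys are more than $R/2$ apart.

Split the class by its three keys, and order the parts lexicographically, with an arbitrary order on third keys. The classes produced at stage $l$ have diameter at most $r_{l+1}/100$. After stage $0$, break the remaining ties arbitrarily. This defines $\prec$, and every class is an interval of $\prec$.

Let $n_l(Y)$ be the number of stage-$l$ classes meeting a set $Y$ of diameter $D\le20r_l$. At stage $l$ or earlier, the third key does not split the part of $Y$ in a group. At such a stage $l'$, the first two keys multiply the expected number of classes by at most
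$$(1+D/h_{l'})(1+2D/h_{l'})\le1+4D/h_{l'}.$$
For large $K$ we have $h_{l'}\ge1000r_{l'}$. Therefore, for $b\ge l$,
$$\mathbb E\,n_l(Y)\le1+D/r_l,\qquad \mathbb E\bigl[n_l(Y)\mid\text{stages}\ge b\bigr]\le2n_b(Y).\tag{6}$$

Fix a set of at least two vertices. Enlarge it to the vertex set $S$ of its optimal tour, whose length is $W$. Apply Lemma 7, apply Lemma 6 to every strand, and count blocked pairs as additional breaks. There are $O(W)$ breaks.

Let $b(s,i)$ be the least level $b\ge i$ such that $(s,b)$ is a break. In each active interval $H$ of level $i$, choose $s_H$ maximizing $b(s,i)$, and call the maximum $b_H$. Then
$$\sum_i\sum_{H\text{ of level }i}r_iK^{\,i-b_H}\ \le\ 2\sum_{(s,i)}K^{\,i-b(s,i)}=O(W),\tag{7}$$
because the pairs with a given break as their $b(s,i)$ contribute a geometric series.

An *$i$-jump* is a pair of vertices that are consecutive in $S$ under $\prec$ and whose distance lies in $(r_{i+1},r_{i+2}]$. The shorter steps and the closing step cost $O(W)$ in total. For an active interval $H$ of level $i$ on a strand $\alpha$, put
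$$Y_H=B(\alpha(s_H),10r_i),\qquad Y_H^*=B(\alpha(s_H),r_{i+3}).$$
Call $H$ *exposed* if $b_H\le i+3$ or $n_{b_H}(Y_H^*)\ge2$.

**Claim 8.1.** Every $i$-jump has an end in $Y_H$ for some exposed $H$ of level $i$.

*Proof.* By Lemma 7(a), its ends lie in $Y_H$ and $Y_{H'}$ for some $H$ and $H'$. Suppose that neither is exposed. Lemma 7(b) places $s=s_H$ and $s'=s_{H'}$ on one strand, with $r_{i+1}/2\le|s-s'|\le4r_{i+2}$. It also gives a vertex $\alpha(s'')\in S$ near their midpoint. Let $\chi$ be the sign from Lemma 6 for $s$ and the levels $i,\dots,b_H-1$.

Take any two of these three vertices of $S$. They are vertices $x,x'$ within $10r_i$ of $\alpha(a),\alpha(a')$, where $a,a'\in\{s,s'',s'\}$ and $a'-a\ge r_{i+1}/8$. Both lie in $Y_H^*$, so they are in one class after stage $b_H$.

Suppose that they are still together when a stage $l$ with $i\le l<b_H$ begins. The chosen member of their class is within $r_{l+3}$ of $\alpha(s)$. By Lemma 6,
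$$\chi\bigl(\psi(x')-\psi(x)\bigr)\ge c(a'-a)-20r_i\ge\frac c2\,(a'-a+20r_i)\ge\frac c2\,d(x,x').$$
So from $x$ to $x'$ each of the first two keys either stays equal or changes in the direction $\chi$. The two vertices cannot be separated by the third key alone, since $d(x,x')>R/2$ makes the difference in $\psi$ exceed $h$. They are separated by stage $i$ at the latest, since $cr_{i+1}/16>h_i$.

Hence $x\prec x'$ if $\chi=1$, and $x'\prec x$ if $\chi=-1$. It follows that $\alpha(s'')$ lies strictly between the ends of the jump in the order, a contradiction. $\square$

A stage-$i$ class is an interval of the order with diameter less than $r_{i+1}$, so at most two $i$-jumps have an end in it. Thus at most $2n_i(Y_H)$ of them have an end in $Y_H$. If $b=b_H>i+3$, then (6) gives
$$\mathbb E\bigl[n_i(Y_H)\,\mathbf 1_{H\text{ exposed}}\bigr]\le4\,\mathbb E\bigl[n_b(Y_H^*)-1\bigr]=O(K^{\,i-b}).$$
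If $b\le i+3$, the same bound $O(K^{i-b})$ follows from $\mathbb E\,n_i(Y_H)=O(1)$. Every $i$-jump has length at most $K^2r_i$. By Claim 8.1 and (7), $\mathbb E\,T_\prec(S)=O(W)$. $\square$

*Proof of Theorem 1.* Lemma 1, the theorem of [RS86] and Lemma 8 show that the random order, minor and decomposition conditions are equivalent. The random order condition gives the a priori condition by averaging.

Conversely, take a distribution on the sets with $T^*(S)>0$, and reweight it by $1/T^*(S)$. The a priori condition then gives an order for which $T_\prec(S)/T^*(S)$ has mean at most $C$ under the original distribution. The minimax theorem yields the random order. $\square$

In the exact setting of [HP95], fixed orders and submodularity occur on the same graphs. Theorem 1 shows that they part ways once a constant factor in expectation is allowed, because tour lengths on series-parallel graphs have no constant-factor submodular approximation (see [BBLM23]).

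We recall the reason. Start with an edge of length $1$, with the warehouse at one end. In each of $h$ rounds, replace every edge by two parallel paths, each consisting of two edges of half the length. Let $V_j$ be the vertex set after round $j$, so that $T^*(V_j)\ge2^{j-1}$. A uniformly random shortest path $P$ between the original ends contains each vertex of round $j$ with probability $2^{-j}$. If $f$ is submodular and $T^*\le f\le CT^*$ on the sets containing the warehouse, uncrossing gives
$$2C\ge\mathbb Ef(P)\ge\sum_{j=1}^h2^{-j-1}f(V_j)\ge h/4 .$$
These graphs have treewidth two, so they nevertheless have random orders with a constant ratio.

## REFERENCES

[BBLM23] M. Böhm, J. Byrka, M. Lewandowski, and J. Marcinkowski, *Submodularity gaps for selected network design and matching problems*, arXiv:2305.10935.

[BCK11] A. Bhalgat, D. Chakrabarty, and S. Khanna, *Optimal lower bounds for universal and differentially private Steiner tree and TSP*, Proc. APPROX 2011; arXiv:1011.3770.

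[CGNRS06] C. Chekuri, A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair, *Embedding $k$-outerplanar graphs into $\ell_1$*, SIAM J. Discrete Math. **20** (2006), 119–136.

[DRW98] V. G. Deineko, R. Rudolf, and G. J. Woeginger, *Sometimes travelling is easy: the master tour problem*, SIAM J. Discrete Math. **11** (1998), 81–93.

[DS93] G. David and S. Semmes, *Analysis of and on uniformly rectifiable sets*, Amer. Math. Soc., Providence, RI, 1993.

[F+24] A. Filtser, T. Friedrich, D. Issac, N. Kumar, H. Le, N. Mallek, and Z. Zeif, *Optimal padded decomposition for bounded treewidth graphs*, arXiv:2407.12230.

[FRT04] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci. **69** (2004), 485–497.

[GNRS04] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair, *Cuts, trees and $\ell_1$-embeddings of graphs*, Combinatorica **24** (2004), 233–269.

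[HKL06] M. T. Hajiaghayi, R. Kleinberg, and F. T. Leighton, *Improved lower and upper bounds for universal TSP in planar metrics*, Proc. SODA 2006, 649–658.

[HP95] Y. T. Herer and M. Penn, *Characterizations of natural submodular graphs: a polynomially solvable class of the TSP*, Proc. Amer. Math. Soc. **123** (1995), 673–679.

[Ja88] P. Jaillet, *A priori solution of a traveling salesman problem in which a random subset of the customers are visited*, Oper. Res. **36** (1988), 929–936.

[Jo90] P. W. Jones, *Rectifiable sets and the traveling salesman problem*, Invent. Math. **102** (1990), 1–15.

[KPR93] P. Klein, S. A. Plotkin, and S. Rao, *Excluded minors, network decomposition, and multicommodity flow*, Proc. STOC 1993, 682–690.

[L25] C.-H. Liu, *Assouad–Nagata dimension of minor-closed metrics*, Proc. London Math. Soc. **130** (2025).

[LS13] J. R. Lee and A. Sidiropoulos, *Pathwidth, trees, and random embeddings*, Combinatorica **33** (2013), 349–374.

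[PB89] L. K. Platzman and J. J. Bartholdi III, *Spacefilling curves and the planar travelling salesman problem*, J. ACM **36** (1989), 719–737.

[RS86] N. Robertson and P. D. Seymour, *Graph minors. V. Excluding a planar graph*, J. Combin. Theory Ser. B **41** (1986), 92–114.

[Sa88] S. Safra, *On the complexity of $\omega$-automata*, Proc. FOCS 1988, 319–327.

[SS08] F. Schalekamp and D. B. Shmoys, *Algorithms for the universal and a priori TSP*, Oper. Res. Lett. **36** (2008), 1–3.

[ST08] D. B. Shmoys and K. Talwar, *A constant approximation algorithm for the a priori traveling salesman problem*, Proc. IPCO 2008, 331–343.
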